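# The Memory–Delay Trade-off of Safe yet Effective Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that ranks safety first, a linear temporal logic (LTL) task second and discounted reward third may have no optimal policy, because it always gains by postponing the task. We determine how much reward it must give up if it has $m$ memory modes and its expected wait for progress on the task is at most $T$. In every finite Markov decision process without an optimal policy, the least loss $L$ satisfies $\ln(1/L)=\kappa m\ln(T/m)+O(m+\ln T)$ once $T/m$ exceeds a constant. The number $\kappa$ measures how well the environment can serve as a clock, and we characterize it by fractional packings of end components. It can be any rational number at least one. It is computable in polynomial time for deterministic environments and NP-hard to compute in general.

## I. Introduction

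Discounted rewards and LTL tasks value time differently. An LTL task is satisfied however late it is performed, whereas the reward sacrificed to perform it shrinks as it is postponed. Bozkurt, Wang and Pajic [1] observed that a lexicographically optimal policy for safety, LTL and Quality of Control (QoC) objectives may therefore fail to exist. Their remedy is to act greedily, except for a random action taken with small probability. The QoC loss vanishes with this probability, but the wait for the task diverges. How much of that wait is necessary?

Earlier work concerns the existence and computation of near-optimal policies. For reachability constraints, Savas et al. [2] construct near-optimal stationary policies, decide whether an optimal policy exists, and prove NP-completeness for pure stationary policies. Hahn et al. [3] compute and learn near-optimal policies under $\omega$-regular constraints. Memory bounds in terms of accuracy are known for finite-horizon objectives [4]. We know of no result that determines the joint trade-off between memory, delay and loss.

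The closest quantitative results concern phase-type distributions. Among absorption times of continuous-time chains with a given number of states, a series of identical stages (the Erlang law) is the least variable [5], [6]; see also [7]. Such a timer, stored in $m$ modes, gives a loss of order $T^{-(m-1)}$. However, in an environment with $n$ states the closed loop has $nm$ states. Counting states thus leaves a factor of $n$ undetermined in the exponent.

In this work, we close this gap for every Markov decision process (MDP): the exponent is $\kappa m-O(1)$ for an explicit constant $\kappa$. A controller attains it by recording the stage of its timer in the choice of which reward-optimal region to circulate in. Using the environment as memory is an old idea (e.g., [8]). Our contribution is the exact amount of timing that the environment provides, with a lower bound for all randomized policies that is uniform in $m$. We also show that memoryless policies, including those of [1], can need delay $\Omega(\nu^{-(n-2)})$ to lose at most $\nu$, while one bit of memory always achieves delay $O(1/\nu)$.

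## II. Preliminaries and Problem Statement

### A. Markov Decision Processes

An MDP $\mathcal M=(S,s_0,A,P,R,\gamma)$ has $n=|S|$ states, finite nonempty action sets $A(s)$, transition probabilities $P(s,a,s')$, rewards $R:S\to\mathbb R$ and a discount factor $\gamma\in(0,1)$. The QoC return is $G=\sum_t\gamma^tR(s_t)$. We write $\mathrm{Post}(s,a)$ for the support of $P(s,a,\cdot)$ and $p$ for the least positive transition probability.

An *end component* is a nonempty set $E\subseteq S$ in which every state has an action with $\mathrm{Post}(s,a)\subseteq E$, and which such actions make strongly connected. Maximal end components are pairwise disjoint [9].

**Definition 1.** A policy with $m$ *modes* consists of an initial distribution on $[m]=\{1,\dots,m\}$, an action rule $\alpha(a\mid s,i)$ and an update rule $U(i'\mid s,i,a,s')$. We call such a policy *transition-reading*. It is *state-reading* if $U$ depends only on $(i,s')$, and *pure* if all three distributions are deterministic. A pair $(s,i)$ is a *configuration*.

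The policies of [1, Def. 2] are state-reading. Unless stated otherwise, everything below applies to either class, fixed throughout.

### B. Linear Temporal Logic

As in [1], we take $\mathcal M$ to be the product of the environment with a safety automaton and a limit-deterministic Büchi automaton, whose $\varepsilon$-moves are ordinary actions. Modes are counted in addition to the automaton states. The specifications become $\square B_\psi$ (stay in $B_\psi$) and $\square\lozenge B_\varphi$ (visit $B_\varphi$ infinitely often). A policy is *admissible* if it maximizes the probability of the first and, subject to this, that of the second.

We prune actions as in [1, Lemma 1]. First delete those that lower the maximal safety probability. A policy is maximally safe exactly when it almost surely avoids them. Let $v(s)$ be the maximal probability of $\square\lozenge B_\varphi$ in what remains; this maximum is attained [9]. Next delete the actions with $\sum_{s'}P(s,a,s')v(s')<v(s)$, which admissible policies also avoid. From now on $\mathcal M$ is the pruned MDP, and
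$$F=B_\varphi\cup\{s: v(s)=0\}.$$

**Lemma 1.** *A policy is admissible if and only if it almost surely visits $F$ infinitely often. The set $F$ is reachable from every state.*

*Proof.* The process $v(s_t)$ is a martingale with finitely many values. It is therefore eventually equal to a limit $v_\infty$ with mean $v(s_0)$. The conditional probability of $\square\lozenge B_\varphi$ at time $t$ is at most $v(s_t)$, so Lévy's zero–one law gives $\mathbf 1_{\square\lozenge B_\varphi}\le v_\infty$. Admissibility means that equality holds almost surely. Equivalently, almost surely either $\square\lozenge B_\varphi$ holds or $v_\infty=0$, which is $\square\lozenge F$. For the second claim, apply the first to an optimal policy from the given state. ∎

In particular, the policy $\pi_u$ that chooses actions uniformly reaches $F$ in finite expected time from every state.

### C. Problem Formulation

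The *delay* of a policy is
$$D(\pi)=\sup_{t\ge0}\mathbb E[W_t],\qquad W_t=\min\{j\ge0:s_{t+j}\in F\}.$$
If $F$ is absorbing, this is the expected time to reach it. By Lemma 1, a finite-memory policy is admissible exactly when its delay is finite.

Let $V$ be the optimal discounted value function of the pruned MDP. Acting optimally for many steps and then following $\pi_u$ shows that $V(s_0)$ is the supremum of admissible returns. Define the gaps
$$\Delta(s,a)=V(s)-R(s)-\gamma\sum_{s'}P(s,a,s')V(s')\ge0.$$
By telescoping, the *loss* of a policy is
$$L(\pi)=V(s_0)-\mathbb E[G]=\mathbb E\sum_t\gamma^t\Delta(s_t,a_t).\tag{1}$$
An action is *free* if its gap is zero and *costly* otherwise. Every state has a free action.

**Problem 1.** Determine $L_m(T)=\inf\{L(\pi):\pi\text{ has }m\text{ modes and }D(\pi)\le T\}$.

**Example 1.** Take a state with reward 1 and a self-loop, from which the agent must eventually move to an absorbing goal with reward 0 (compare [1, Example 1]). If the agent passes through its $m$ modes in turn, leaving each with probability $m/T$, its loss is of order $T^{-m}$.

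Now replace this state by three mutually adjacent rewarding states without self-loops. Shuttling along an edge can serve as one stage of a timer, and it occupies two of the $3m$ configurations. We will see that the best exponent is $3m/2-O(1)$.

## III. Memory and Delay for Lexicographic Safety, LTL and QoC Objectives

We first define $\kappa$, then prove the lower bound, and finally construct a matching controller. Constants may depend on $\mathcal M$, but not on $m$, $T$ or the policy.

### A. Clock Capacity of an MDP

Keep only the free actions. Partition $S$ into *blocks*: the maximal end components (MECs) of this sub-MDP, and singletons for the remaining states. A free pair $(s,a)$ with $s$ in block $C$ is *internal* if $\mathrm{Post}(s,a)\subseteq C$, and an *exit* of $C$ otherwise.

For a MEC $C$, consider pure $m$-mode policies on $C$ that use only internal actions. A *trap* of such a policy is a nonempty subset of $C\times[m]$ that it never leaves. Let $k_C(m)$ be the largest number of pairwise disjoint traps of one such policy. The *weight* of a block is
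$$w(C)=\begin{cases}\sup_m k_C(m)/m&\text{if $C$ is a MEC disjoint from }F,\\ \infty&\text{if $C$ is a MEC that meets }F,\\ 0&\text{otherwise.}\end{cases}$$
With $E$ ranging over the free end components in $C$, the *fractional packing number* of $C$ is
$$\mathrm{pack}(C)=\max\Big\{\sum_Ex_E:\ x\ge0,\ \sum_{E\ni s}x_E\le1\text{ for all }s\in C\Big\}.\tag{2}$$

We will use König's theorem: the edges of a bipartite multigraph of maximum degree at most $m$ can be properly colored with $m$ colors.

**Lemma 2.** *Let $C$ be a MEC disjoint from $F$.*

*(a) We have $1\le w(C)\le\mathrm{pack}(C)$. The second inequality is an equality for transition-reading policies, and also for state-reading policies if all internal actions are deterministic.*

*(b) The weight $w(C)$ is rational. There is an integer $r_C$ such that, for every $m$, some pure $m$-mode policy has at least $w(C)m-r_C$ disjoint traps with at most $r_C$ distinct projections on $S$. For transition-reading policies, $r_C=|C|$ suffices.*

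*Proof.* A policy that never changes mode has $m$ disjoint traps, so $w(C)\ge1$. Every trap contains a recurrent class, whose projection is an end component. Each state lies in the projections of at most $m$ disjoint classes. Hence $k_C(m)\le m\,\mathrm{pack}(C)$.

*Transition-reading policies.* A basic optimal solution of (2) has at most $|C|$ nonzero entries. Take $\lfloor mx_E\rfloor$ copies of each $E$. At each state, give distinct modes to the at most $m$ copies that contain it. A configuration then identifies a copy. The policy plays a free action that stays in this copy, and moves to the copy's mode at the next state. This gives at least $m\,\mathrm{pack}(C)-|C|$ disjoint traps and proves both claims.

*State-reading policies, deterministic actions.* Shrink each copy to a simple cycle. The arcs of these cycles form a bipartite multigraph between tails and heads, of maximum degree at most $m$. Color it properly, and let the mode of a copy at $s$ be the color of its arc leaving $s$. The old mode and the new state now identify the copy, so the update is state-reading. This completes (a).

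*State-reading policies in general.* It suffices to show that the supremum defining $w(C)$ is attained at some $m_0$. Then $\lfloor m/m_0\rfloor$ disjoint copies of that mode set give (b), with $r_C=k_C(m_0)$.

In a family of disjoint traps, each input $(i,s')$ of the update rule is used by at most one trap. For each trap, select one of its modes at every state of its projection, and redirect the inputs it uses to the selected modes. We may thus assume that each trap has one configuration per state of its projection.

The *type* $\theta$ of such a trap consists of its projection, its action at each state, and the partition of its projection by modes. A *piece* is a pair $(\theta,Y)$, where $Y$ is a part of this partition. Its successor set is the union of the supports of the actions at $Y$. A *pattern* is a set of pieces with pairwise disjoint state sets and pairwise disjoint successor sets. There are finitely many types and patterns, independently of $m$.

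The pieces carried by one mode form a pattern. So the numbers $x_\theta$ of traps of each type and $y_\Pi$ of modes with each pattern satisfy
$$\sum_{\Pi\ni(\theta,Y)}y_\Pi=x_\theta\ \text{ for every piece }(\theta,Y),\qquad\sum_\Pi y_\Pi\le m.\tag{3}$$
Conversely, take a nonnegative integer solution of (3). Create $y_\Pi$ modes for each pattern, and distribute the $x_\theta$ occurrences of each piece of $\theta$ among $x_\theta$ traps, one each. The two disjointness conditions make the action and update rules well defined and the traps disjoint.

Thus $k_C(m)$ is the integer maximum of $\sum_\theta x_\theta$ under (3). The linear relaxation scales with $m$, and has an integer optimum when $m$ clears the denominators of an optimal solution for $m=1$. The supremum is attained there. ∎

**Definition 2.** Consider the following game on blocks. In block $C$, the controller picks an exit $e$. An adversary then picks the next block from $\mathrm{Next}(e)$, the set of blocks other than $C$ that meet $\mathrm{Post}(e)$. The play ends at a block without exits. The controller receives the total weight of the visited blocks, or $\infty$ if the play never ends. Let $\kappa(C)$ be the value of this game from $C$. The *clock capacity* $\kappa$ is its value from the block of $s_0$.

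A block without exits is a MEC, so $\kappa\ge1$.

**Lemma 3.** *(a) The blocks of finite value can be ordered so that every exit $e$ of such a block $C$ has a successor $\sigma(e)\in\mathrm{Post}(e)$ in an earlier block $C'$ with $w(C)+\kappa(C')\le\kappa(C)$.*

*(b) Every block $C$ with an exit has an exit $e_C$ such that $w(C)+\kappa(C')\ge\kappa(C)$ for all $C'\in\mathrm{Next}(e_C)$.*

*Proof.* We use Knuth's extension of Dijkstra's algorithm [10]. Maintain a set $\mathcal U$ of labeled blocks, initially empty. Give each $C\notin\mathcal U$ the tentative value
$$w(C)+\max_{e\text{ exit of }C}\ \min_{C'\in\mathrm{Next}(e)\cap\mathcal U}\lambda(C'),$$
where $\max\emptyset=0$ and $\min\emptyset=\infty$. While some tentative value is finite, add a minimizer to $\mathcal U$ with that value as its label $\lambda$. Label the remaining blocks $\infty$.

After a block with label $k$ is added, each tentative value is at least the minimum of $k$ and its previous value. Labels are therefore assigned in nondecreasing order.

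Claim (a) holds for $\lambda$ by construction. For (b), take an exit attaining the maximum when $C$ is added, or at termination if $C$ is never added. Its successors in $\mathcal U$ satisfy the inequality by definition, and the others have labels at least $\lambda(C)$.

By (a), the adversary can hold the payoff to at most $\lambda(C)$. By (b), the controller can secure at least $\lambda(C)$. Hence $\lambda=\kappa$. ∎

### B. Reduction from Loss to Counting Traps

A randomized policy can mix many time scales. The next lemma handles all of them through one determinant. Its ingredients are classical: the path expansion of a cofactor, and the random successor maps familiar from Wilson's algorithm [11].

For a substochastic matrix, the *deficit* of a row is one minus its sum. A *recurrent class* is a strongly connected set of indices that loses no mass.

**Lemma 4.** *Let $Q$ be a substochastic matrix on a set $X$ of size $N$, and let $0\le z<1$.*

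*(a) For all nonnegative vectors $\mu$ and $\rho$,*
$$\sum_{t<N}\mu Q^t\rho\ \ge\ \det(I-zQ)\sum_{t\ge0}z^t\mu Q^t\rho.$$

*(b) If every entry and every deficit is either zero or at least $p$, and $Q$ has at most $k$ recurrent classes, then $\det(I-zQ)\ge p^N(1-z)^k$.*

*Proof.* (a) Cramer's rule and the permutation expansion give
$$\det(I-zQ)\,(I-zQ)^{-1}(x,y)=\sum_\omega z^{|\omega|}Q(\omega)\det(I-zQ_{X\setminus\omega}).$$
Here $\omega$ ranges over simple paths from $x$ to $y$, $|\omega|<N$ is the number of steps, and $Q(\omega)$ is the product of the entries along $\omega$. Each principal minor equals $\exp(-\sum_{t\ge1}z^t\operatorname{tr}(Q_{X\setminus\omega}^t)/t)$, which lies in $(0,1]$. The right side is therefore at most $\sum_{t<N}Q^t(x,y)$. Multiply by $\mu(x)\rho(y)$ and sum.

(b) Draw a partial map $h$ on $X$, independently at each $x$, with $\Pr(h(x)=y)=Q(x,y)$. The determinant is affine in each row, so
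$$\det(I-zQ)=\mathbb E\prod_{\text{cycles }\omega\text{ of }h}(1-z^{|\omega|}).$$
Pick a root in each recurrent class. Every index has a path to a root or to a deficient row. Let $h_0$ be undefined at deficient rows, send each root to any successor, and follow shortest such paths elsewhere. Every cycle of $h_0$ contains a root, so its product is at least $(1-z)^k$. Moreover, $\Pr(h=h_0)\ge p^N$, and all other products are nonnegative. ∎

**Lemma 5.** *If $\kappa<\infty$, there is a constant $c$ such that $L_m(T)\ge(m/(cT))^{\kappa m}$ for all $T\ge m\ge1$.*

*Proof.* Fix an $m$-mode policy with delay at most $T$. Let $\tau$ be the first time it takes a costly action.

*Step 1: a costly action is taken within $O(T)$ steps with constant probability.* Call a step *compliant* if its action is internal, or if it uses an exit $e$ and lands in $\sigma(e)$. Let $\mathcal G$ be the event that all steps before $\tau$ are compliant.

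By Lemma 3(a), a compliant history never returns to a block it has left, and its blocks have total weight at most $\kappa$. It contains fewer than $n$ exits. Each exit is compliant with conditional probability at least $p$, so $\Pr(\mathcal G)\ge p^n$.

Put $K=n\lceil1+4T/p^n\rceil\le6nT/p^n$. On $\mathcal G\cap\{\tau\ge K\}$, the times $0,\dots,K-1$ split into at most $n$ sojourns in blocks, of lengths $\ell_j$. A sojourn in a MEC avoids $F$, and any other sojourn has length one. Therefore
$$\sum_{t<K}W_t\ge\sum_j\frac{\ell_j(\ell_j-1)}2\ge\frac K2\Big(\frac Kn-1\Big)\ge\frac{2KT}{p^n}.$$
The left side has mean at most $KT$. Hence $\Pr(\mathcal G,\tau\ge K)\le p^n/2$, and
$$\Pr(\mathcal G,\tau<K)\ge p^n/2.\tag{4}$$

*Step 2: restriction to one set of blocks.* By (4), there is a set $\mathcal C$ of blocks, of total weight at most $\kappa$, with the following property. With probability at least $p^n2^{-n-1}$, the event in (4) occurs and the blocks of $s_0,\dots,s_\tau$ are exactly those in $\mathcal C$.

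Let $X=(\bigcup\mathcal C)\times[m]$, and let $\mu$ be the initial distribution. Let $Q(x,y)$ be the probability of a compliant step from $x$ to $y$, and $\rho(x)$ the probability of a costly action at $x$. Set $z=T/(T+m)$. Since $z^K\ge e^{-mK/T}$,
$$\sum_tz^t\mu Q^t\rho\ge e^{-6nm/p^n}\,p^n2^{-n-1}.\tag{5}$$

*Step 3: reduction to pure policies.* We claim that $\det(I-zQ)$ is an average of determinants $\det(I-zQ')$, where each $Q'$ is defined like $Q$ from a pure policy of the same class.

For a transition-reading policy, each row of $Q$ is a mixture of the rows given by pure choices at that configuration. The claim follows because the determinant is affine in each row.

For a state-reading policy, write $Q=Q_\alpha Q_U$, where $Q_\alpha$ makes a compliant move and keeps the mode, and $Q_U$ updates the mode. Since $\det(I-zQ_\alpha Q_U)=\det(I-zQ_UQ_\alpha)$, the determinant is affine in each row of either factor. The claim follows again.

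Every nonzero entry or deficit of $Q'$ is at least $p$. Compliant exits lead to earlier blocks, so a recurrent class of $Q'$ lies in one MEC and uses only internal actions. The recurrent classes in a MEC are thus disjoint traps of one pure policy, and their total number is at most $m\sum_{C\in\mathcal C}w(C)\le\kappa m$. Since $1-z\ge m/(2T)$, Lemma 4(b) gives
$$\det(I-zQ)\ge p^{nm}\big(m/(2T)\big)^{\kappa m}.\tag{6}$$

*Step 4: the loss.* Let $\delta$ be the least positive gap. By (1), Lemma 4(a), (5) and (6),
$$L(\pi)\ge\delta\gamma^{nm}\Pr(\tau<nm)\ge\delta\,p^n2^{-n-1}\big(\gamma p\,e^{-6/p^n}\big)^{nm}\Big(\frac m{2T}\Big)^{\kappa m}.$$
As $\kappa m\ge m\ge1$, the prefactors can be absorbed into $c^{-\kappa m}$. ∎

### C. A Matching Controller

Let $r=\sum_Cr_C$, summed over the MECs of finite weight, and suppose that $m'=m-r-n-1\ge1$. For each such MEC, fix a pure $m'$-mode policy and traps $Z_1,\dots,Z_k$ from Lemma 2(b). List them so that traps with equal projections are consecutive. For blocks of weight zero, put $k=0$.

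**Algorithm 1** (parameter $\epsilon\in(0,1-\gamma]$). On starting in or entering a block $C$:

1. If $w(C)=\infty$, choose internal actions uniformly forever.
2. For $j=1,\dots,k$:
   - *Seek.* Choose internal actions uniformly until the state lies in the projection of $Z_j$.
   - *Wait.* Switch to a configuration in $Z_j$ and follow the pure policy. After each step, with probability $\epsilon$, *tick* and proceed to the next $j$.
3. If $C$ has an exit, *leave*: choose uniformly among the available internal actions and $e_C$ until the block changes. Otherwise, *release*: follow $\pi_u$ forever.

This policy needs only $m$ modes. The $m'$ waiting modes are shared by all blocks, since a configuration identifies its block and its trap. Seeking takes time only for the first trap with a given projection, so $r$ modes suffice for it. One mode per block serves for line 1 and for leaving, and one mode serves for release. The policy is state-reading whenever the pure policies are.

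**Lemma 6.** *There is a constant $c_1$ such that Algorithm 1 has delay at most $c_1m/\epsilon$. Its loss is zero if $\kappa=\infty$, and at most $c_1(\epsilon/(1-\gamma))^{\kappa m'-r}$ otherwise.*

*Proof.* Blocks are singletons or are strongly connected by internal actions. So one constant $H$ bounds the expected duration of each seeking or leaving phase. We take $H$ large enough to bound also the expected time to reach $F$ in line 1 and under $\pi_u$. Since $k\le nm$, a visit to a block of finite weight takes expected time at most $nm/\epsilon+(r+1)H$ before the policy leaves or releases.

The successive blocks form a Markov chain that does not depend on $m$ or $\epsilon$. It stops at blocks of infinite weight and at blocks without exits. A recurrent class of other blocks would contain at least two blocks, and their union would be a free end component, which is impossible. The expected number of block visits is therefore bounded by a constant. So $F$ is reached in expected time $O(m/\epsilon)$ from every reachable configuration, which bounds the delay.

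Costly actions occur only after release. Take a sequence of blocks that ends in release, and erase its loops. By Lemma 3(b), the remaining distinct blocks have total weight at least $\kappa$. Their weights are finite, so release never occurs if $\kappa=\infty$. Otherwise it is preceded by at least $\kappa m'-r$ ticks.

Let $t_j$ be the time of the $j$-th tick, with $t_0=0$ and $\gamma^\infty=0$. Each step ticks with conditional probability at most $\epsilon$, so
$$\mathbb E[\gamma^{t_{j+1}}]\le\frac{\epsilon}{1-\gamma}\,\mathbb E[\gamma^{t_j}].$$
Release at time $t$ contributes at most $\gamma^t\max\Delta/(1-\gamma)$ to (1). The bound on the loss follows. ∎

**Theorem 1.** *An admissible finite-memory policy with zero loss exists if and only if $\kappa=\infty$. If $\kappa<\infty$, there are constants $b$ and $c$ such that, for all $m\ge1$ and $T\ge cm$,*
$$\Big(\frac{m}{cT}\Big)^{\kappa m}\ \le\ L_m(T)\ \le\ c\,\Big(\frac{cm}{T}\Big)^{\kappa m-b}.$$
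*For transition-reading policies, one can take $b\le2n(n+1)$.*

*Proof.* The first claim and the lower bound follow from Lemmas 5 and 6. Put $b=\kappa(r+n+1)+r$, so that $\kappa m'-r=\kappa m-b$.

If $\kappa m>b$, then $m'\ge1$. Apply Lemma 6 with $\epsilon=c_1m/T$ and $c\ge c_1/(1-\gamma)$. If $\kappa m\le b$, the upper bound is at least $c$, and $\pi_u$ meets it when $c$ is large.

For transition-reading policies, $r\le n$. Also $\kappa\le n$, by Lemma 3(a) and $w(C)\le|C|$. ∎

For fixed $m>b/\kappa$, the least delay compatible with loss $\nu$ thus lies between $\Omega(\nu^{-1/(\kappa m)})$ and $O(\nu^{-1/(\kappa m-b)})$.

Two further consequences hold when $\kappa<\infty$. First, (4) gives $L(\pi)\ge\delta\gamma^Kp^n/2$ for any amount of memory, so the least loss is $e^{-\Theta(T)}$ once $m$ is at least of order $T$. Second, randomization is essential. A pure admissible policy reaches a costly action along some path of fewer than $nm$ steps, and so loses at least $\delta(\gamma p)^{nm}$ however large $T$ is.

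### D. Computing the Clock Capacity

**Theorem 2.** *The following hold for both policy classes.*

*(a) If every state has a unique free action, then $\kappa\in\{1,\infty\}$.*

*(b) If all free actions are deterministic, then $\kappa$ is computable in polynomial time from the product MDP with rational data.*

*(c) For every nonempty graph without isolated vertices, with fractional chromatic number $\chi_f$, one can construct in polynomial time an MDP with $\kappa=\chi_f/(\chi_f-1)$. Computing $\kappa$ is NP-hard, and its finite values are exactly the rationals at least one.*

*Proof.* (a) Each MEC has no exit and contains no smaller free end component, so its weight is $1$ or $\infty$. All other weights are zero.

(b) The pruning and $V$ are computed by linear programming. By Lemma 2(a), each finite nonzero weight is a fractional packing number of directed cycles. The dual program asks for nonnegative vertex weights that give every cycle weight at least one. A shortest-cycle computation separates its constraints, so the ellipsoid method solves it in polynomial time [12]. The procedure of Lemma 3 then gives $\kappa$.

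(c) Let the graph have $d$ vertices. The states are its vertices, copies $e^1,\dots,e^{2d}$ of each edge $e$, and an absorbing goal $g$. All states are safe, $B_\varphi=\{g\}$, and the reward is 0 at $g$ and 1 elsewhere. The agent starts at a vertex.

At a vertex, the agent chooses $j\in[2d]$ and moves to $e^j$ for a uniformly random edge $e$. At $e^j$, it moves to an endpoint of its choice. Each of these states also has an action leading to $g$, and only those actions are costly. The rewarding states form one block $C$ without exits, so $\kappa=w(C)$.

Let $\beta$ be the fractional packing number of vertex covers. Normalizing a packing and taking complements shows that $1-1/\beta$ is the largest probability with which a random independent set can contain each vertex. That probability is $1/\chi_f$, so $\beta=\chi_f/(\chi_f-1)\le2$. Every end component in $C$ contains all edges of some copy, and hence a vertex cover. Thus $w(C)\le\beta$.

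Conversely, for a suitable multiple $m$ of $d$, there are $\beta m$ covers, with repetitions, that use each vertex at most $m$ times. Assign at most $m/d$ of them to each $j$. For each cover assigned to $j$ and each vertex $u$ in it, draw an arc between $j$ and $u$. This bipartite multigraph has maximum degree at most $m$, so we can color it properly with $m$ colors.

Each cover, with its index $j$, now defines a trap. At a vertex $u$ of the cover, the mode is the color of its arc to $u$, and the action is $j$. At $e^j$, fix an endpoint $u$ in the cover, use the color of the arc to $u$, and move to $u$. A color together with either $j$ or $u$ identifies the cover. So the traps are disjoint and the policy is state-reading, which gives $w(C)\ge\beta$ for both classes.

Computing $\chi_f$ is NP-hard [13], [14], and Kneser graphs realize every rational $\chi_f\ge2$ [14]. This gives every rational $\kappa\in(1,2]$. Prefixing a rewarding state with a self-loop and a forward action adds one to $\kappa$, and the first MDP of Example 1 has $\kappa=1$. Conversely, a finite $\kappa$ is a sum of weights and hence rational. ∎

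Algorithm 1 needs the transition graph, but a simpler timer does not. Play a fixed free action in modes $1,\dots,m-1$, advance the mode with probability $\epsilon$, and follow $\pi_u$ in mode $m$. The estimates of Lemma 6 give, in every MDP and for a suitable $c$,
$$L_m(T)\le c\,(cm/T)^{m-1}\qquad(T\ge cm).\tag{7}$$
This timer uses only the pruned action sets and one greedy action per state, which are what the algorithm of [1] aims to learn. When $\kappa=1$, its exponent is within one of optimal.

## IV. Case Study

In each example, all states are safe and the task is to reach an absorbing goal $g$ with reward 0.

**Memoryless policies can be very slow.** From $s_0$, the agent moves to a uniformly random state in $\{1,\dots,k\}$. In state $j$, it can *reset* to 1 or *climb* to $j+1$, where $k+1=g$. State 1 has reward 1 and all other states have reward 0. Resetting is free, climbing has gap at least $\gamma$, and $\kappa=1$.

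Suppose that a memoryless policy climbs from $j$ with probability $q_j$ and loses at most $\nu$. The term $t=1$ of (1) gives $\frac1k\sum_jq_j\le\nu/\gamma^2$. By the inequality of arithmetic and geometric means, an attempt starting at state 1 reaches $g$ with probability at most $(\nu/\gamma^2)^k$. Hence
$$D(\pi)\ge\tfrac1k(\gamma^2/\nu)^k,\qquad k=n-2.$$
No tuning of the mixing probabilities avoids this, whereas two modes give delay $O(1/\nu)$ by (7).

**Grid worlds.** Let a robot move deterministically between adjacent cells of a $5\times6$ grid with reward 1, from which it can also move to $g$. If it cannot stand still, the minimal end components in the grid are pairs of adjacent cells. A perfect matching then gives $\kappa=15$. If it can stand still, then $\kappa=30$. Asymptotically, each mode of Algorithm 1 does the work of 15 or 30 modes of the timer (7).

**The policy class can matter.** Take three rewarding states. In each, the agent either moves to $g$ or picks any two of the three states and lands uniformly on one of them. For transition-reading policies, (2) gives $\kappa=3/2$. Under a pure state-reading policy that uses internal actions, any two configurations with the same mode have a common successor. Disjoint traps then use disjoint modes, so $\kappa=1$.

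**The quadratic overhead is necessary.** Take a star with an initial hub and $\ell$ leaves, with moves along the edges and a self-loop at each leaf. All these states have reward 1 and an action leading to $g$. Here $\kappa=\ell=n-2$.

Fix $m$ and a policy of delay at most $T$, and merge the configurations at $g$. With probability at least $1/2$, the goal is reached within $2T$ steps. With probability at most $1/4$, one of those steps uses a transition of probability below $\eta=1/(8nmT)$. So, with probability at least $1/4$, the initial configuration has a simple path to $g$ whose transitions all have probability at least $\eta$.

This path visits the hub at most $m$ times, and each excursion to a leaf contains at most $m$ configurations. Thus $L(\pi)\ge\frac14(\gamma\eta)^{m(m+1)}$. Letting $T\to\infty$ forces $b\ge m(\ell-m-1)$ in Theorem 1. For $m=\lfloor\ell/2\rfloor$, this is $n^2/4-O(n)$, so the bound $b\le2n(n+1)$ has the right order.

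## V. Conclusion

When a lexicographically optimal controller does not exist, one rational number governs the trade-off between memory, delay and QoC loss. It counts how many stages of a timer, per mode, can be packed into the reward-optimal end components on a route that the controller can enforce. Our bounds fix the exponent up to an additive constant. They do not give its exact value for each $m$, and we have not optimized the constant $c$, which can be very large in terms of $n$.
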